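# Autoregressive Learning under Combinatorial Constraints: A Computational-Statistical Dichotomy in Joint KL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study misspecified autoregressive learning when explicit constraints couple the policies used at different steps. Bayesian mixing over such a class $\Pi$ has excess joint KL risk at most $\log|\Pi|/n$, but can be intractable. Lifting to a product class is tractable, but its error is linear in the horizon $H$. We determine, for every finite Boolean constraint language with constants, whether this loss is necessary. With two candidate policies per step, there are two outcomes. Either a polynomial-time learner has approximation ratio one and estimation error $O(\log^2H\cdot\log|\Pi|/n)$, or, assuming noisy XOR is hard, no polynomial-time learner with ratio one attains even $H^{1-\gamma}\,\mathrm{polylog}|\Pi|/n$ for any $\gamma>0$. The first outcome covers all pairwise constraints, including those for which likelihood maximization is NP-hard. It rests on a version of Dilworth's theorem that holds simultaneously for all down-sets of a partial order.

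## 1 Introduction

An autoregressive policy $\pi=(\pi_1,\dots,\pi_H)$ generates a sequence $S=(u_1,\dots,u_H)$ with law
$$P^\pi(S)=\prod_{h=1}^H\pi_h(u_h\mid u_{<h}).$$
Given $n$ sequences from an unknown policy $\pi^\star$, the learner competes with
$$\mathrm{OPT}:=\min_{\pi\in\Pi}\mathrm{KL}(P^{\pi^\star}\|P^\pi),\tag{1}$$
where $\Pi$ need not contain $\pi^\star$. Guarantees take the form
$$\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le\underbrace{C_{\rm apx}\cdot\mathrm{OPT}}_{\text{approximation}}+\underbrace{C_{\rm est}\cdot\frac{\log(2|\Pi|)}{n}}_{\text{estimation}}.\tag{2}$$
Without limits on computation, progressive Bayesian mixing gives $C_{\rm apx}=C_{\rm est}=1$ (see Yang and Barron, 1999).

Xu, Yuan and Zhan (2025, 2026) study *dependent* classes $\Pi\subseteq\Pi_1\times\cdots\times\Pi_H$, in which parameter sharing or combinatorial constraints make this mixture hard to compute. They lift $\Pi$ to the full product and pay $C_{\rm est}=\tilde O(H)$. They interpret this factor as the price of efficiency, note that classes with few switches avoid it, and propose exploiting other structure in $\Pi$. Their lower bounds concern proper learners and do not involve running time.

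Other hardness results address different questions. Rohatgi et al. (2025) and Jiang et al. (2026) bound $C_{\rm apx}$ in Hellinger distance. Hazan and Koren (2016) and Wu (2026) consider learners that reach the class through an optimization oracle. We ask:

*When the learner is given the constraints that define $\Pi$, for which kinds of constraints can it remove the factor $H$ in polynomial time?*

### 1.1 Contributions

We classify Boolean constraint languages in the manner of Schaefer (1978). The boundary is a finitely checkable closure property, which we call *tameness*.

- **Nearly Bayesian rates in polynomial time.** Every tame language admits $C_{\rm apx}=1$ and $C_{\rm est}=O(\log^2H)$, with no bound on density ratios. The method extends to many candidates per step and to history-dependent parameter sharing. (See Theorem 3.1 and Corollary 3.3.)
- **A simultaneous Dilworth theorem.** Every partial order on $N$ elements has an efficiently computable random chain partition that is optimal, within a factor $1+\log N$, on every down-set. This makes each member of a tame class a policy with few switches, after reordering the steps. (See Theorem 3.2.)
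- **Lifting has the optimal exponent everywhere else.** For every other language, achieving $C_{\rm apx}=1$ with $C_{\rm est}=H^{1-\gamma}$ breaks noisy XOR. A polynomial barrier remains without misspecification. These bounds apply to improper learners. (See Theorem 3.4.)

The proofs are in Appendix A and the algorithm is in Appendix B.

## 2 Problem setting

Tokens come from a finite alphabet, $s_h=u_{<h}$ is the history, and $S_1,\dots,S_n$ are i.i.d. from an arbitrary $P^{\pi^\star}$. Logarithms are natural unless a base is shown.

**Constraints.** A *constraint language* $\Gamma$ is a fixed finite set of Boolean relations. We assume that it contains the unary relations $\{0\}$ and $\{1\}$, so that variables can be pinned. A *$\Gamma$-formula* is a conjunction of relations from $\Gamma$ applied to variables $\theta_1,\dots,\theta_N$. The learner receives such a formula, with nonempty solution set $\Theta\subseteq\{0,1\}^N$.

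An operation *preserves* a relation if applying it coordinatewise to members of the relation always gives a member.

**Definition 1 (Tame language).** *$\Gamma$ is tame if one of the operations*
$$\mathrm{maj}(x,y,z),\qquad x\wedge(y\vee z),\qquad x\vee(y\wedge z)\tag{3}$$
*preserves all of its relations.*

The first operation preserves all constraints on two variables. The second preserves implications $\theta_u\Rightarrow\theta_v$ and exclusions $\neg(\theta_{v_1}\wedge\dots\wedge\theta_{v_q})$. The third is its mirror image.

**Policies.** The class is $\Pi=\{\pi^\theta:\theta\in\Theta\}$. We count policies by their parameters, so $|\Pi|=|\Theta|$. In the *two-expert model*, $N=H$ and step $h$ uses $\pi_h^0$ or $\pi_h^1$ according to $\theta_h$. These two known conditionals may depend arbitrarily on the history.

More generally, $\Pi$ is *$r$-local* if for each $(h,s_h)$ the learner can obtain a list of rules of the form
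$$\text{“if }\theta_{v_1}=b_1,\dots,\theta_{v_r}=b_r,\text{ then draw }u_h\text{ from }p\text{”},$$
where exactly one rule applies to each $\theta\in\Theta$. The two-expert model is $1$-local.

A learner is *efficient* if it runs in polynomial time and returns a policy whose next-token probabilities can be computed in polynomial time. Time is measured in $n$, $H$, $N$ and the bit lengths of the formula and the rule lists. The output need not belong to $\Pi$.

Only the lower bounds use the following standard assumptions. In both, "hard" means that every randomized polynomial-time test has distinguishing advantage $o(1)$.

**Assumption 1 (Noisy XOR; cf. Feige, 2002; Alekhnovich, 2003).** *For every integer $a\ge1$ there are $k\ge3$ and $\beta\in(0,1)$ for which the following is hard as $d\to\infty$. Given $m=d^a$ independent uniform $k$-subsets $A_j\subseteq[d]$ and signs $y_j$, distinguish uniform independent signs from $y_j=\zeta_j(-1)^{\sum_{i\in A_j}\xi_i}$. Here $\xi\in\{0,1\}^d$ is uniform and the $\zeta_j$ are independent signs with mean $\beta$.*

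**Assumption 2 (Planted clique; cf. Jerrum, 1992).** *For every $\alpha\in(0,1/2)$, it is hard to distinguish $G(D,1/2)$ from the same graph with a clique added on $\lfloor D^{1/2-\alpha}\rfloor$ uniformly chosen vertices.*

## 3 Main Results

### 3.1 Tame Constraints: Sharp Approximation and Nearly Bayesian Estimation

**Theorem 3.1 (Efficient learning under tame constraints).** *Fix a tame $\Gamma$ and $r\ge1$. There is an efficient learner such that, for every $r$-local class defined by a $\Gamma$-formula and every $\pi^\star$,*
$$\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le\mathrm{OPT}+\frac{R}{n+1},\qquad R=O_r\big(\log^r(2|\Pi|)\,\log^{r+1}(2N)\big).\tag{4}$$
*In particular, the two-expert model admits $C_{\rm apx}=1$ and $C_{\rm est}=O(\log^2(2H))$.*

*For $\varepsilon,\delta\in(0,1)$ and $n\ge2$, a variant achieves error $(1+\varepsilon)\mathrm{OPT}+\tilde O(R\log(2/\delta)/(\varepsilon n))$ with probability at least $1-\delta$. Its running time is also polynomial in $1/\varepsilon$ and $\log(2/\delta)$.*

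Here $\tilde O$ hides logarithmic factors in $n$, $1/\varepsilon$ and $\log(2/\delta)$.

The theorem shows that an intractable posterior need not cause a polynomial statistical loss. Under pairwise exclusions, for example, empirical risk minimization contains maximum independent set. So does posterior sampling, once the data favor expert $1$ strongly enough at every step. Nevertheless, (4) holds.

The proof orders the parameters by logical implication. A *down-set* of a partial order is a subset that contains everything below each of its elements. The *width* $\mathrm w(X)$ of a subset $X$ is the size of its largest antichain. Tameness makes every solution a down-set of width at most $\log_2(2|\Pi|)$.

By Dilworth's theorem, each solution is a union of that many chains. However, these chains depend on the solution, and the learner must choose chains that serve all solutions. A minimum chain partition of the whole order can fail badly. Take a long chain and attach a separate leaf above each element. Pairing each element with its leaf is a minimum partition, yet the original chain has width one and meets every part.

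**Theorem 3.2 (Simultaneous Dilworth theorem).** *Given a partial order on $N$ elements, one can compute in polynomial time a distribution over at most $N^2$ chain partitions such that, for every down-set $X$,*
$$\mathbb E\,\#\{\text{chains that meet }X\}\le(1+\log N)\,\mathrm w(X).\tag{5}$$

The logarithm in (5) is necessary. In a complete binary tree with the root lowest, a random root-to-leaf path has width one and changes chain with probability at least $1/2$ at each step.

Theorem 3.2 extends the guarantee of heavy-path decomposition (Sleator and Tarjan, 1983) from trees to all partial orders. It was suggested by spanning paths of low crossing number (Chazelle and Welzl, 1989) and by Lomonosov's harmonic-sum bound for cross-free families (see Kupavskii, Pach and Tomon, 2019).

**Corollary 3.3 (Two applications).**

*(a) Pairwise lifting. Let $\Pi$ be any two-expert class, presented by its projections onto pairs of steps. Let $\Pi^{(2)}$ consist of all parameter vectors consistent with these projections. An efficient learner has $C_{\rm apx}=1$ and estimation error $O(\log^2(2H)\log(2|\Pi^{(2)}|)/n)$.*

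*(b) Many candidates per step. Suppose step $h$ uses candidate $x_h\in\{1,\dots,K\}$, subject to any system of inequalities $ax_h+bx_{h'}\le c$. A learner whose time is also polynomial in $K$ has $C_{\rm apx}=1$ and estimation error $O(\log^3(2HK)\log^2(2|\Pi|)/n)$.*

### 3.2 All Other Constraints: Lifting Has the Optimal Exponent

In the two-expert model, progressive mixing with the uniform prior on $\{0,1\}^H$ is efficient and has excess risk at most $H\log2/(n+1)$. Outside the tame languages, this dependence on $H$ cannot be improved by any power.

A language is *Horn* if $\wedge$ preserves it, and *dual Horn* if $\vee$ does.

**Theorem 3.4 (Computational lower bounds).** *Let $\Gamma$ be a language that is not tame, and consider the two-expert model.*

*(a) Under Assumption 1, for all $\gamma\in(0,1)$ and $c>0$ there is $\varepsilon>0$ such that no efficient learner guarantees*
$$\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|P^{\hat\pi})\le(1+\varepsilon)\,\mathrm{OPT}+O\Big(\frac{H^{1-\gamma}\log^c(2|\Pi|)}{n}\Big).\tag{6}$$

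*(b) If $\Gamma$ is neither Horn nor dual Horn, (a) holds even under the promise $\pi^\star\in\Pi$.*

*(c) If $\Gamma$ is Horn or dual Horn, then under Assumption 2 no efficient learner achieves $C_{\rm est}=O(H^\gamma)$ with $\gamma<1/8$, even under the promise $\pi^\star\in\Pi$.*

The hard instances have independent, nearly fair binary tokens, so they satisfy the bounded log-density assumption of Xu et al. The proof works at every polynomially bounded sample size.

Theorems 3.1 and 3.4 give the following values for the best efficiently achievable $C_{\rm est}$.

| Constraint language | Misspecified, $C_{\rm apx}=1$ | Realizable |
|---|---|---|
| Tame | $O(\log^2H)$ | $O(\log^2H)$ |
| Horn or dual Horn, not tame | $H^{1-o(1)}$ | at least $H^{1/8-o(1)}$ |
| All others | $H^{1-o(1)}$ | $H^{1-o(1)}$ |

The table also shows how far lifting can be refined. The product class retains the one-step projections of $\Pi$, and Corollary 3.3(a) exploits all two-step projections. No such result holds for three-step projections: they determine every class defined by constraints $\theta_g=\theta_u\oplus\theta_v$, and this language lies in the last row.

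**Discussion.** Classical classifications do not predict this boundary. Horn formulas are easy to satisfy, and solutions of parity constraints are easy to count, yet both are hard here. Exclusion constraints are hard to optimize and count (Creignou, Khanna and Sudan, 2001), yet easy here. The closest classifications we know concern other tasks: learning an unknown formula from its solutions (Dalmau, 1999) and testing assignments (Bhattacharyya and Yoshida, 2013). We leave open the realizable exponent for Horn languages and the classification over non-Boolean parameters.

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Bhattacharyya, A. and Yoshida, Y. (2013). An algebraic characterization of testable Boolean CSPs. *ICALP*.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

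Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4.

Creignou, N., Khanna, S., and Sudan, M. (2001). *Complexity Classifications of Boolean Constraint Satisfaction Problems*. SIAM.

Dalmau, V. (1999). A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning*, 35.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.

Fulkerson, D. R. (1956). Note on Dilworth's decomposition theorem for partially ordered sets. *Proceedings of the AMS*, 7.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

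Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Herbster, M. and Robinson, J. (2019). Online prediction of switching graph labelings with cluster specialists. *NeurIPS*.

Jeavons, P., Cohen, D., and Gyssens, M. (1997). Closure properties of constraints. *Journal of the ACM*, 44.

Jerrum, M. (1992). Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3.

Jiang, T., Zhang, H., Li, Y., and Cai, S. (2026). Square-root error amplification in proper autoregressive learning. arXiv:2611.40738.

Kupavskii, A., Pach, J., and Tomon, I. (2019). On the size of $k$-cross-free families. *Combinatorica*, 39.

Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22.

Post, E. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

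Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. (2025). Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465.

Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.

Sleator, D. and Tarjan, R. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26.

Wu, C. (2026). The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757.

Xu, Y., Yuan, Y., and Zhan, R. (2025). Autoregressive learning under joint KL analysis: Horizon-free approximation and computational-statistical tradeoffs. *NeurIPS Workshop MLxOR*.

Xu, Y., Yuan, Y., and Zhan, R. (2026). Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.

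## A Proofs of Main Results

We identify a Boolean vector with its support, and write $z(X)=\sum_{v\in X}z(v)$ for a real vector $z$.

### A.1 Proofs for subsection 3.1

**Proof of Theorem 3.2.** Form a bipartite graph on two copies of the ground set, joining left $u$ to right $v$ when $u<v$. A matching defines a chain partition by making $v$ the successor of its partner $u$. The bottoms of the chains are the unmatched right vertices. A chain meets a down-set $X$ exactly when its bottom belongs to $X$.

We use Dilworth's theorem in the form of Fulkerson (1956): a maximum matching between the two copies of a subset $X$ has size $|X|-\mathrm w(X)$, and so $X$ can be partitioned into $\mathrm w(X)$ chains.

*(1) A linear program.* For a fractional matching $f$, put $z_f(v)=1-\sum_{u<v}f(u,v)$. Define
$$\mathcal Y=\{y\ge0:\ y(C)\le1\text{ for every chain }C\},\qquad L=\sum_{j=1}^N\frac1j\le1+\log N.$$
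The polytope $\mathcal Y$ contains the indicator of every antichain. By Dilworth's theorem, $y(X)\le\mathrm w(X)$ for all $y\in\mathcal Y$ and all $X$. We seek a fractional matching $f$ and a point $y\in\mathcal Y$ with
$$z_f(X)\le L\,y(X)\quad\text{for every down-set }X.\tag{7}$$

*(2) Feasibility.* By the minimax theorem, it suffices to show that for each convex combination $p$ of down-set indicators there are $f,y$ with $\langle p,z_f\rangle\le L\langle p,y\rangle$.

Such a $p$ is nonnegative and satisfies $p(u)\ge p(v)$ whenever $u<v$. List the elements in nonincreasing order of $p$, breaking ties by a linear extension. The set $X_i$ of the first $i$ elements is then a down-set.

The sets of right vertices that can be covered by a matching are the independent sets of a transversal matroid. All neighbors of the right copy of $X_i$ lie in the left copy of $X_i$, so $X_i$ has rank $i-\mathrm w(X_i)$. The greedy basis along our list therefore contains exactly $i-\mathrm w(X_i)$ elements of each $X_i$. Let $f$ be a matching whose right endpoints are this basis. Then $X_i$ contains exactly $\mathrm w(X_i)$ chain bottoms, for every $i$.

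Let $b_1,b_2,\dots$ be the bottoms in list order. The prefix ending at $b_j$ has width $j$, so it contains an antichain of $j$ elements, each of weight at least $p(b_j)$. Let $A$ be an antichain of maximum $p$-weight in the whole order. It follows that $p(b_j)\le p(A)/j$, and hence
$$\langle p,z_f\rangle=\sum_jp(b_j)\le L\,p(A).$$
Taking $y=\mathbf 1_A$ proves that (7) is feasible.

*(3) Computation.* A violated chain constraint can be found by a longest-path computation in the partial order. A violated constraint in (7) can be found by maximizing $(z_f-Ly)(X)$ over down-sets, which is a minimum-cut problem (Picard, 1976). The ellipsoid method therefore finds a feasible $(f,y)$ in polynomial time.

The bipartite matching polytope is integral and has dimension at most $\binom N2$. Thus $f$ can be written, in polynomial time, as a convex combination of at most $\binom N2+1\le N^2$ matchings (Grötschel et al., 1988). Under this distribution, the expected number of chains meeting $X$ is
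$$z_f(X)\le L\,y(X)\le L\,\mathrm w(X).\qquad\square$$

The next lemma is the only place where the upper bound uses tameness.

**Lemma A.1 (Solutions are narrow down-sets).** *Given a formula over a tame language, one can in polynomial time complement some variables and compute a partial order on $[N]$ such that every $\theta\in\Theta$ is a down-set with $\mathrm w(\theta)\le\log_2(2|\Theta|)$.*

*Proof.* Each tame language is preserved by $\mathrm{maj}$, $\wedge$ or $\vee$, as one sees by setting $y=z$ in the last two operations of (3). Its formulas can therefore be solved in polynomial time, also with pinned variables (Schaefer, 1978).

We first make $\Theta$ closed under $x\wedge(y\vee z)$. If it is closed under $x\vee(y\wedge z)$, complement all variables. If it is closed under $\mathrm{maj}$, find one solution and complement variables so that this solution becomes $\mathbf 0$. Closure under $\mathrm{maj}$ is unaffected, and
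$$x\wedge y=\mathrm{maj}(x,y,\mathbf 0),\qquad x\wedge(y\vee z)=\mathrm{maj}(x,\,x\wedge y,\,x\wedge z).$$

Write $u\preceq v$ if every solution containing $v$ also contains $u$. This preorder is computed by $N^2$ satisfiability tests. Order equivalent elements by index to obtain a partial order. Every solution is a down-set, and the elements of an antichain are pairwise incomparable under $\preceq$.

Let $A$ be an antichain contained in a solution $\theta$. For $a\in A$, the intersection of all solutions containing $a$ is $D_a=\{u:u\preceq a\}$. It is a solution because $\Theta$ is closed under $\wedge$. Moreover, $D_a\subseteq\theta$ and $D_a\cap A=\{a\}$.

If $y,z\subseteq\theta$ are solutions, then so is $y\vee z=\theta\wedge(y\vee z)$. Hence $\bigcup_{a\in A'}D_a$ is a solution for each nonempty $A'\subseteq A$, and its intersection with $A$ is $A'$. This gives $|\Theta|\ge2^{|A|}-1$, so $2^{|A|}\le2|\Theta|$. $\square$

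**Proof of Theorem 3.1.** We analyze Algorithm 1. Assume $\mathrm{OPT}<\infty$, and let $\theta$ attain it.

*(1) Few runs.* For each chain partition from Theorem 3.2, list its chains one after another, each from bottom to top. A down-set meets each chain in an initial segment. By Lemma A.1 and (5), in at least one listing the vector $\theta$ consists of at most
$$\rho=2(1+\log N)\log_2(2|\Pi|)+1$$
maximal constant runs. Fix such a listing.

*(2) A partition of the prediction rounds.* A *specialist* consists of a listing, intervals $I_1,\dots,I_r$ in that listing, and bits $b_1,\dots,b_r$. It *matches* a rule if, for every $j$, the rule's $j$-th condition is $\theta_{v_j}=b_j$ with $v_j\in I_j$. It is *awake* when it matches some rule in the current list, and it then predicts with the first such rule. There are $M\le N^2(2N^2)^r$ specialists.

Let $\mathcal E_\theta$ consist of the specialists on the fixed listing whose intervals are runs of $\theta$ and whose bits are the values on those runs. Then $|\mathcal E_\theta|\le\rho^r$.

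Any rule matched by a member of $\mathcal E_\theta$ applies to $\theta$. Conversely, the unique rule that applies to $\theta$ is matched by exactly one member. So at every round exactly one member of $\mathcal E_\theta$ is awake, and it predicts as $\pi^\theta$ does.

*(3) Regret.* Run the updates through $n+1$ i.i.d. sequences, which takes $T=(n+1)H$ rounds. Almost surely $\pi^\theta$ gives every observed token positive probability. The algorithm does too, because its weights stay positive.

Before rounding, an update preserves the total weight. Rounding adds at most $M/T$ per round, so the total never exceeds $2M$. Since weights start at one and are only rounded up, every specialist $e$ satisfies
$$\prod_{\text{rounds where }e\text{ is awake}}\frac{p_e(u)}{\hat p(u)}\le2M.$$
Let $\hat P_t$ be the sequence law of the policy obtained after $t$ training sequences. Multiplying over $e\in\mathcal E_\theta$ and taking logarithms gives
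$$\sum_{t=0}^n\log\frac{P^{\pi^\theta}(S_{t+1})}{\hat P_t(S_{t+1})}\le\rho^r\log(2M)=:R.$$
The expectation of the $t$-th term is $\mathbb E\,\mathrm{KL}(P^{\pi^\star}\|\hat P_t)-\mathrm{OPT}$. Choosing $t$ uniformly proves (4).

For fixed $r$, there are polynomially many specialists. Each weight is a multiple of $1/T$ bounded by $2M$, so the learner is efficient.

*(4) High probability.* Split the first half of the sample into $J=\lceil8\varepsilon^{-1}\log(2/\delta)\rceil$ equal blocks, which may be empty, and learn a law $P_j$ from each. By Markov's inequality, each $P_j$ has error at most $(1+\varepsilon/4)(\mathrm{OPT}+O(JR/n))$ with probability at least $\varepsilon/5$. Some $P_j$ does so with probability at least $1-\delta/2$. Condition on the first half and on this event.

Put
$$Q_j=\Big(1-\frac1{2n}\Big)P_j+\frac1{2nJ}\sum_iP_i,\qquad \kappa_j=\mathrm{KL}(P^{\pi^\star}\|Q_j).$$
This smoothing raises each error by at most $1/n$ and ensures $|\log(Q_i/Q_j)|\le B:=\log(2nJ)$.

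Separating the case $q/p\in[1/4,4]$ from its complement gives
$$p\min\{B,|\log(p/q)|\}^2=O\big(B^2(\sqrt p-\sqrt q)^2\big).$$
Squared Hellinger distance is at most KL, so $\mathbb E_{P^{\pi^\star}}\log^2(Q_i/Q_j)=O(B^2(\kappa_i+\kappa_j))$.

Choose $\hat\jmath$ by maximum likelihood on the second half, and let $\kappa_*=\min_j\kappa_j$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$,
$$\kappa_{\hat\jmath}-\kappa_*=O\Big(B\sqrt{(\kappa_{\hat\jmath}+\kappa_*)\log(2J/\delta)/n}+B\log(2J/\delta)/n\Big).$$
Thus $\kappa_{\hat\jmath}\le(1+\varepsilon/4)\kappa_*+O(B^2\log(2J/\delta)/(\varepsilon n))$, which proves the claim. The next-token probabilities of $Q_{\hat\jmath}$ are ratios of computable prefix probabilities. $\square$

**Proof of Corollary 3.3.** For (a), the class $\Pi^{(2)}\supseteq\Pi$ is defined by constraints on two variables. Apply Theorem 3.1 with $r=1$.

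For (b), put $\theta_{h,k}=\mathbf 1\{x_h\ge k\}$ for $1\le k\le K+1$. Valid encodings are described by implications and pinned variables. The pairs $(x_h,x_{h'})$ that violate a linear inequality form a union of at most $K^2$ quadrants, and each quadrant is excluded by a clause on two of the new variables. Step $h$ uses candidate $k$ exactly when $\theta_{h,k}=1$ and $\theta_{h,k+1}=0$. Apply Theorem 3.1 with $r=2$ and $N=H(K+1)$. $\square$

### A.2 Proofs for subsection 3.2

We first show that every language that is not tame can implement a gate without creating extra solutions. This allows a long horizon with a small policy class. We then show that a learner which improves on fair coins yields a distinguishing test.

An *XOR gadget* is a $\Gamma$-formula with distinguished variables $u,v,g$ that has exactly one solution for each value of $(u,v)$, and in which $g=u\oplus v$. An *AND gadget* is defined likewise, with $g=u\wedge v$.

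**Lemma A.2 (Gadgets).** *Let $\Gamma$ be a language that is not tame. If it is Horn, it has an AND gadget. If it is dual Horn, it has one after exchanging $0$ and $1$. Otherwise it has an XOR gadget.*

*Proof.* Let $\mathcal P$ be the set of operations preserving $\Gamma$. It contains the projections and is closed under composition. Because $\Gamma$ contains both constants, every $f\in\mathcal P$ satisfies $f(b,\dots,b)=b$. By the classification of Post (1941), a set with these properties that contains none of the operations (3) is one of four sets:

- the projections;
- the XORs of an odd number of variables;
- the nonempty conjunctions of variables;
- the nonempty disjunctions of variables.

We use the indicator construction of Jeavons et al. (1997). Represent a $q$-ary operation by its truth table $(z_a)_{a\in\{0,1\}^q}$. Each choice of a relation in $\Gamma$ and $q$ of its members imposes that relation on certain entries of the table. Hence the $q$-ary members of $\mathcal P$ are exactly the solutions of a fixed $\Gamma$-formula.

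*Projections.* Take $q=4$. There are four solutions, and $(u,v,g)=(z_{0011},z_{0101},z_{0110})$ gives an XOR gadget.

*Odd XORs.* Take $q=3$ and $(u,v,g)=(z_{110},z_{101},z_{011})$. The four solutions $x_1$, $x_2$, $x_3$ and $x_1\oplus x_2\oplus x_3$ give the values $110$, $101$, $011$ and $000$. This is an XOR gadget.

*Conjunctions.* Take $q=3$ and pin $z_{011}=0$. The four solutions are $\bigwedge_{i\in I}x_i$ with $1\in I$. We have $z_{110}=\mathbf 1\{3\notin I\}$, $z_{101}=\mathbf 1\{2\notin I\}$ and $z_{100}=z_{110}\wedge z_{101}$. This is an AND gadget. Disjunctions are symmetric. $\square$

The reduction follows the general approach of Daniely et al. (2013) to improper learning. Its simulation step is a form of the rejection kernels of Brennan et al. (2018).

Consider a testing problem with public data and signs $y\in\{\pm1\}^m$, where $m\to\infty$. Under the null, $y$ is uniform and independent of the public data. Under the alternative, given the public data and a hidden vector $\sigma$, the $y_j$ are independent with means $\beta\sigma_j$. We allow two cases:

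- **(i)** $\sigma\in\{\pm1\}^m$, and $\beta\in(0,1)$ is fixed;
- **(ii)** $\sigma\in\{0,1\}^m$, and $\beta=1$.

Fix $1\le n\le\mathrm{poly}(m)$. Choose a power of two $\mu$ such that
$$\tau:=n\mu^2\in\Big[\frac1{4\log^2m},\frac1{\log^2m}\Big].$$
Suppose that a two-expert class with tokens $\pm1$ and $m$ marked steps can be built efficiently from the public data. Let $P_\sigma$ have independent tokens, with mean $\mu\sigma_j$ at the $j$-th marked step and mean zero elsewhere. Let $U$ be the uniform law. Each nonzero coordinate of $\sigma$ contributes between $\mu^2/2$ and $\mu^2$ to $\mathrm{KL}(P_\sigma\|U)$.

**Lemma A.3 (Learning yields a test).** *Let $W=W(m)$ be known, with $\tau W\to\infty$. Suppose that, with probability $1-o(1)$ under the alternative, $\|\sigma\|_2^2=O(W)$ and an efficient learner given $n$ samples from $P_\sigma$ satisfies*
$$\mathbb E\,\mathrm{KL}(P_\sigma\|P^{\hat\pi})\le\mathrm{KL}(P_\sigma\|U)-W\mu^2/4.\tag{8}$$
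*Then some polynomial-time test has advantage $\Omega(1)$.*

*Proof.* *(1) Simulating sequences.* For $a\in\{-1,0,1\}$, let $\nu_a$ be the law of $2n$ independent signs with mean $a\mu$. Define signed measures of total mass one by
$$K_y=\frac{\nu_1+\nu_{-1}}2+\frac{y(\nu_1-\nu_{-1})}{2\beta}\quad\text{in case (i)},$$
$$K_y=\nu_0+y(\nu_1-\nu_0)\quad\text{in case (ii)}.$$
Under the alternative, $\mathbb E[K_{y_j}\mid\sigma]=\nu_{\sigma_j}$.

Let $Z$ be the sum of the $2n$ signs, and let $G=\{|Z|\le\beta/(2\mu)\}$. For large $m$, both measures $K_{\pm1}$ are nonnegative on $G$. In case (i), this holds because
$$\frac{|\nu_1-\nu_{-1}|}{\nu_1+\nu_{-1}}=\tanh(|Z|\operatorname{artanh}\mu)\le2\mu|Z|\le\beta.$$
In case (ii), it holds because $\nu_1/\nu_0\le e^{\mu Z}\le2$. Hoeffding's inequality gives
$$\nu_a(G^c)\le2\exp\Big(-\frac{(\beta/2-2\tau)^2}{4\tau}\Big)=m^{-\omega(1)}.$$

Build an array of $2n$ sequences. Draw its $j$-th marked column from the normalized restriction of $K_{y_j}$ to $G$, and fill the other columns with fair signs. This takes polynomial time: draw $Z$, then a uniform arrangement with that sum.

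Up to total variation $m^{-\omega(1)}$, which we now ignore, the array has the following law. Under the alternative, its rows are i.i.d. from $P_\sigma$. Under the null, its marked columns are independent, with law $(\nu_1+\nu_{-1})/2$ in case (i) and $\nu_0$ in case (ii).

Train on the first $n$ rows. Accept if
$$\Lambda:=\sum_{i=n+1}^{2n}\log\frac{P^{\hat\pi}(S_i)}{U(S_i)}\ge\frac{\tau W}8.$$

*(2) The null.* For a uniform array, $\mathbb Ee^\Lambda=1$, so the test accepts with probability at most $e^{-\tau W/8}$. This settles case (ii).

In case (i), the likelihood ratio of one marked column with respect to $\nu_0$ has second moment
$$\frac{(1+\mu^2)^{2n}+(1-\mu^2)^{2n}}2\le\cosh(2\tau)\le e^{2\tau^2}.$$
By Cauchy–Schwarz, the test accepts with probability at most $\exp(m\tau^2-\tau W/16)$. This tends to zero because $m=\|\sigma\|_2^2=O(W)$ and $\tau\to0$.

*(3) The alternative.* Condition on public data and $\sigma$ that satisfy the hypotheses. By (8), $\mathbb E\Lambda\ge\tau W/4$. Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ sums $\log(P_\sigma/U)$ and $\Lambda_2$ sums $\log(P^{\hat\pi}/P_\sigma)$.

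The mean and variance of $\Lambda_1$ are both $O(\tau\|\sigma\|_2^2)=O(\tau W)$. Also $\mathbb Ee^{\Lambda_2}=1$, so $\mathbb E(\Lambda_2)_+^2\le2$. Hence $\mathbb E\Lambda_+^2=O((\tau W)^2)$. Finally,
$$\frac{\tau W}4\le\mathbb E\Lambda\le\frac{\tau W}8+\sqrt{\mathbb E\Lambda_+^2\cdot\Pr(\text{accept})},$$
so the test accepts with probability $\Omega(1)$. $\square$

**Proof of Theorem 3.4.** A circuit becomes a $\Gamma$-formula when each gate is replaced by a copy of its gadget with fresh output and internal variables. Every input assignment extends to exactly one solution. Make each variable a step, and let both experts be fair coins at unmarked steps. The dual Horn case follows from the Horn case by exchanging the names of the experts.

For (a) and (b), choose an integer $a>c/\gamma$. Take the instance of Assumption 1, with $m=d^a$ and $\sigma_j=(-1)^{\sum_{i\in A_j}\xi_i}$. Both circuits below have $d$ inputs $x_1,\dots,x_d$ and $(k-1)m$ gates. Thus $|\Pi|=2^d$, $H=\Theta(m)$, and
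$$\frac{H^{1-\gamma}\log^c(2|\Pi|)}n=O\Big(\frac{m^{1-\gamma+c/a}}n\Big)=o(m\mu^2).\tag{9}$$

*(1) Languages with an XOR gadget.* Compute and mark $g_j=\bigoplus_{i\in A_j}x_i$. At this step, expert $b$ has mean $(-1)^b\mu$. The input $x=\xi$ gives exactly $P_\sigma$, so the instance is realizable.

Since $\mathrm{KL}(P_\sigma\|U)\ge m\mu^2/2$, the guarantee (6) and the estimate (9) imply (8) with $W=m$. Lemma A.3 then contradicts Assumption 1. This proves (b), and (a) for these languages.

*(2) Languages with an AND gadget.* Compute and mark $g_j=\bigwedge_{i\in A_j}x_i$. At this step, expert $0$ is fair and expert $1$ has mean $(-1)^k\mu$.

Consider the input $x=\xi$. When $g_j=1$, we have $\sigma_j=(-1)^k$, so the selected expert is exactly right. At all other steps it agrees with $U$. With probability $1-o(1)$, the vector $\xi$ has $(1/2+o(1))d$ ones and at least $W=2^{-k-1}m$ of the $g_j$ equal one. On this event,
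$$\mathrm{OPT}\le\mathrm{KL}(P_\sigma\|U)-W\mu^2/2\le m\mu^2.$$
Take $\varepsilon=2^{-k-4}$, so that $\varepsilon\,\mathrm{OPT}\le W\mu^2/8$. Now (6) and (9) imply (8), again contradicting Assumption 1. This completes (a).

*(3) The realizable case with an AND gadget.* Given $\gamma<1/8$, choose $\alpha\in(0,1/2)$ with $2\gamma+3/4<1-2\alpha$. Take the instance of Assumption 2, with clique size $\kappa=\lfloor D^{1/2-\alpha}\rfloor$. Let $y$ record edges by $+1$ and nonedges by $-1$, and let $\sigma$ indicate the pairs inside the clique. This is case (ii), with $m=\binom D2$.

Use one input $x_i$ per vertex. Compute and mark all $g_{ij}=x_i\wedge x_j$, and give expert $b$ mean $b\mu$ at these steps.

Split the vertices into $\lceil D^{3/4}\rceil$ groups of size $O(D^{1/4})$. For each triple within a group, compute its conjunction and pin it to zero. This adds $O(D^{3/2})$ gates and allows at most two selected vertices per group. Therefore
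$$H=\Theta(D^2),\qquad\log(2|\Pi|)=O(D^{3/4}\log D).$$

The planted clique has three vertices in a common group with probability $O(\kappa^3/D^{3/2})=o(1)$. Otherwise its indicator extends to a solution, and $P_\sigma$ is realizable.

Set $W=\binom\kappa2=\|\sigma\|_2^2$. A learner with $C_{\rm est}=O(H^\gamma)$ has error
$$O\big(D^{2\gamma+3/4}\log D/n\big)=o(W\mu^2),$$
while $\mathrm{KL}(P_\sigma\|U)\ge W\mu^2/2$. So (8) holds, and Lemma A.3 contradicts Assumption 2. $\square$

## B Algorithm and Computation–Statistics Tradeoffs

**Algorithm 1** Mixing over chain intervals

**Require:** a formula over a tame language, the rule lists, and sequences $S_1,\dots,S_n$.

1. Compute the partial order of Lemma A.1, complementing variables in the rules as needed.
2. Compute the chain partitions of Theorem 3.2. Form their listings and all specialists, as in the proof of Theorem 3.1.
3. Give each specialist weight $w_e=1$, and set $T=(n+1)H$.
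4. Define two operations at a history $(h,s_h)$.
   - **Predict.** Return $\hat p=\sum_{e\text{ awake}}w_ep_e\big/\sum_{e\text{ awake}}w_e$, where $p_e$ is the prediction of $e$.
   - **Update on token $u$.** If $\hat p(u)>0$, multiply each awake weight by $p_e(u)/\hat p(u)$, then round it up to a positive multiple of $1/T$.
5. Draw $t$ uniformly from $\{0,\dots,n\}$. Update through all tokens of $S_1,\dots,S_t$, and store the weights.
6. Return the policy that, given $s_h$, starts from the stored weights, updates along $s_h$, and predicts.

**Mixing.** The update is the specialist rule of Freund et al. (1997). Herbster and Robinson (2019) apply interval specialists to a linear ordering of a graph's vertices. The new ingredient here is the construction of listings in which every solution has few runs. The algorithm never enumerates $\Pi$ and does not need to know its size.

**Locality.** The power of $\log|\Pi|$ in (4) grows with $r$, and under Assumption 1 some growth is necessary. Take the unconstrained set $\Theta=\{0,1\}^d$, and let step $j$ have mean $\mu(-1)^{\sum_{i\in A_j}\theta_i}$. This class is $k$-local. Lemma A.3 rules out error $O(d^c/n)$ for every $c<a$, and $a$ is arbitrary. Thus no single exponent serves all localities, although every fixed locality admits a bound that is polynomial in $\log|\Pi|$ and $\log N$.
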